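# Can a Participation Probability Be Bought? Enforceable Contracts for Unbiased Federated Learning with Client-Side Coins

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** In contract-based unbiased federated learning (FL), a client is paid to join each of $T$ rounds with an agreed probability, and it flips the coin itself. The server sees the outcomes but not the coin. We ask which contracts a client would then obey. Clients are risk neutral and have linear private costs of finitely many types. Rewards may depend on everything the server observes, and unbiasedness is required conditionally on everything it has seen and sent. We first show that if every round must be unbiased, every type except the most expensive must participate in all rounds and be paid at least the highest cost. We then allow $\gamma$ biased rounds per client in expectation, assuming that virtual costs increase and that the budget buys full participation from no type. With fixed coins, the optimal mean inverse participation probability exceeds that of the ENTIRE menu by $\Theta(\sqrt{\ln(1/\gamma)/T})$, for $\ln T\le\ln(1/\gamma)\le\sqrt T$. With history-dependent coins, the excess is $(A_1\ln T+A_2J)/T$ to leading order, where $J=\log_2\ln(1/\gamma)\in[1,\sqrt T]$ and both constants are explicit. A declining price list attains this value, and no enforceable scheme improves either constant.

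**KEYWORDS:** Federated learning; dynamic client participation; unbiased aggregation; contract; hidden action

## 1 Introduction

A federated learning (FL) server must pay its clients, and it can rarely afford all of them in every round. Lu et al. [1] address this with ENTIRE, a menu of contracts. A client of cost type $m$ accepts a reward $R_m$ and promises to join each round with probability $q_m$. Weighting its update by $1/q_m$ makes the aggregate unbiased, and the menu minimizes the mean of $1/q_m$, which controls the convergence bound. As in the pricing scheme of Luo et al. [2], the client flips the coin. Any positive budget then appears to buy unbiased training.

However, the server cannot observe a probability. It sees only a record of presences and absences, which creates two difficulties. *First, a client randomizes only between actions that it values equally.* Every record that its coin can produce must therefore be compensated. *Second, unbiasedness requires a positive participation probability after every history.* The record with no absences is then always possible, even for the most expensive type. A cheap client can sign the expensive type's contract and produce that record on purpose.

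We ask what unbiased training costs once clients must want to flip their coins. Our contributions are as follows.

(1) Methodologically, we show that information rent is paid on the largest amount of work that a contract's coins permit. The average amount, which determines the rent in [1], is not enough (Proposition 1).

(2) Theoretically, we solve the problem with no biased round, for every type distribution and budget. Unbiased training is then possible only if the budget exceeds a fraction $1-p_M$ of the price of full participation, where $p_M$ is the share of the most expensive type (Theorem 2).

(3) Quantitatively, we determine what a tolerance of $\gamma$ biased rounds recovers, in the regime of ENTIRE's closed-form menu and for the ranges of $\gamma$ given above. Fixed coins lose $\Theta(\sqrt{\ln(1/\gamma)/T})$ (Theorem 3). The best scheme loses only $(A_1\ln T+A_2\log_2\ln(1/\gamma))/T$ to leading order (Theorem 4).

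These results concern coins flipped by clients. If the server may draw the participants and average over its own draw, then paying $R_m/(q_mT)$ per invited update enforces ENTIRE. Our results thus measure the difference between the two ways of sampling.

Section 2 reviews related work, and Section 3 sets up the model. Section 4 derives the optimal contracts, Section 5 gives a numerical example, and Section 6 concludes.

## 2 Related Work

The closest works are [1,2], both of which treat the participation probability as contractible. In data acquisition for unbiased estimation, Roth and Schoenebeck [3], Chen et al. [4] and Chen and Zheng [5] optimize similar objectives under private costs. There the analyst draws the sample, so our problem does not arise. Hidden training effort and free riding in FL are studied in [6,7], and convergence under arbitrary participation patterns in [8]. We know of no earlier analysis of whether a contracted participation probability can be enforced.

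In contract theory, noisy observation of a risk-neutral agent's action often costs the principal nothing [9,10]. That noise is exogenous, whereas our client controls it. Holmström and Milgrom [11] showed that an agent who can react to its own record pushes contracts toward linearity, and Theorem 2 has the same flavor. Rahman [12] uses secret recommendations from the principal, which correspond to server-drawn coins.

Several of our tools are classical. Quotas that link many decisions appear in Jackson and Sonnenschein [13]. Spending a quota at the rate "units left over rounds left" is related to online knapsack and multisecretary policies, whose regret is also logarithmic [14,15]. The martingale multiplier in our lower bound is in the spirit of information relaxation duality [16]. Section 4.4 uses Harsanyi's idea of purification [17].

## 3 System Model and Problem Formulation

### 3.1 System Model

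A server and $N$ clients minimize $L(w)=\frac1N\sum_iL_i(w)$ over $T$ rounds. Each client independently has private type $m$ with probability $p_m>0$. The costs are $0<e_1<\dots<e_M$, with $M\ge2$, and the losses do not depend on the types. Let $x_t\in\{0,1\}$ be a client's decision in round $t$, and let $K=\sum_tx_t$. With reward $R$ and reward sensitivity $\alpha>0$, its utility is

$$\alpha R-e_mK/T .$$

For a fixed coin, the expectation is the utility used in [1]. Uploads are honest.

A client's *view* $\mathcal H_t$ consists of its index, its signed contract, its earlier decisions and uploads, and all messages that the server has sent it before its decision in round $t$. A *participation rule* maps each view to a probability.

**Definition 1 (Scheme).** A scheme specifies the server's messages, a bounded reward, and for each contract $m$ a prescribed participation rule $\pi_t=\sigma_m(\mathcal H_t)$. Messages and rewards may depend on everything the server knows, including other clients' behavior and its own randomness.

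**Algorithm 1: FL with history-dependent client coins**

1. Each client signs a contract.
2. In each round $t=1,\dots,T$:
   - The server broadcasts $w_t$ and any other messages.
   - Each client $i$ independently participates with its prescribed probability $\pi_{i,t}$. If it does, it uploads a stochastic gradient $g_i(w_t)$.
   - The server sets $w_{t+1}=w_t-\frac{\eta}{N}\sum_{i:\,x_{i,t}=1}g_i(w_t)/\pi_{i,t}$.
3. The server pays the rewards.

The algorithm of [1] is the case $\pi_t\equiv q_m$. A round is *blind* for a client if $\pi_t=0$. These are exactly the rounds in which the conditional mean of the update omits that client's gradient.

Write $\mathbb E_m$ for the expectation concerning a uniformly chosen client of type $m$ when everyone complies. Define

$$V=\frac1T\sum_mp_m\,\mathbb E_m\sum_{t:\,\pi_t>0}\frac1{\pi_t},\qquad z_m=\mathbb E_m\,\#\{t:\pi_t=0\}.$$

A scheme has *tolerance* $\gamma$ if $z_m\le\gamma$ for all $m$.

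### 3.2 Convergence Analysis

**Assumption 1.** $L$ has a $\beta$-Lipschitz gradient and is bounded below by $L^*$.

**Assumption 2.** Given the past, the gradients $g_i(w_t)$ are independent of one another and of the current decisions. They satisfy $\mathbb Eg_i=\nabla L_i$ and $\mathbb E\|g_i\|^2\le G^2$.

**Theorem 1.** *Under Assumptions 1 and 2, if $\eta\le1/\beta$ and clients comply with a scheme of tolerance $\gamma$, then*

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla L(w_t)\|^2\le\frac{2(L(w_1)-L^*)}{\eta T}+\frac{\eta\beta G^2}{N}V+\frac{G^2\gamma}{T}.$$

**Proof.** Condition on everything before the decisions of round $t$. Let $\bar g$ be the mean of the aggregated gradient and $n_t$ the number of blind clients. Then $\|\bar g-\nabla L(w_t)\|^2\le G^2n_t/N$. The variance of the aggregate is at most $S_t=G^2N^{-2}\sum_{i:\pi_{i,t}>0}1/\pi_{i,t}$. Smoothness and $\beta\eta\le1$ give

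$$\mathbb EL(w_{t+1})\le L(w_t)-\tfrac\eta2\|\nabla L(w_t)\|^2+\tfrac\eta2\|\bar g-\nabla L(w_t)\|^2+\tfrac{\beta\eta^2}2S_t .$$

Take expectations and sum over $t$. □

This standard bound shows that $V$ plays the role of the objective $\sum_mp_m/q_m$ in [1].

### 3.3 Problem Formulation

Let $B$ be the budget and put $b=\alpha B/N$. Let $U_m$ be the expected utility of a complying client of type $m$.

**Definition 2 (Enforceability).** A scheme is enforceable if it satisfies three conditions.

- Budget feasibility (BF): $\alpha\sum_mp_m\mathbb E_mR\le b$.
- Individual rationality (IR): $U_m\ge0$ for all $m$.
- Incentive compatibility (IC): when the others comply, no client of type $m$ gains by signing another contract, following another participation rule, or doing both.

Our problem is

$$V_T(\gamma)=\inf\{V:\text{ the scheme is enforceable and has tolerance }\gamma\}.$$

To state the benchmark, put $r_1=0$ and $r_m=(e_m-e_{m-1})\sum_{n<m}p_n/p_m$ for $m\ge2$. The virtual costs are $\phi_m=e_m+r_m$. ENTIRE's levels [1, Eq. (22)] and their objective value are

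$$q_m=\frac1{\sqrt{\mu\phi_m}},\qquad V^*=\sum_m\frac{p_m}{q_m}=\mu b,\qquad\text{where }\ \sqrt\mu=\frac1b\sum_mp_m\sqrt{\phi_m}.$$

They satisfy $\sum_mp_m\phi_mq_m=b$.

**Assumption 3.** $\phi_1<\dots<\phi_M$ and $q_1<1$.

This is the insufficient-budget regime of [1], with distinct levels. We use it only in Sections 4.2 and 4.3. There, $T$ is sufficiently large, and implicit constants depend only on $p$, $e$ and $b$.

We also use Hoeffding's inequality [18]. The mean of $n$ draws from a 0/1 population, with or without replacement, exceeds its expectation by $s$ with probability at most $\exp(-2ns^2)$, and likewise from below.

## 4 Design of Enforceable Participation Contracts

Call a rule *covered* by $\sigma_m$ if, at each view, it uses only decisions to which $\sigma_m$ gives positive probability. The *ceiling* $\bar K_m$ is the largest expected count $K$ of a covered rule under contract $m$. Clearly $\bar K_m\ge\mathbb E_mK$.

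**Proposition 1.** *Every enforceable scheme satisfies $U_{m-1}\ge U_m+(e_m-e_{m-1})\bar K_m/T$ for $m\ge2$, and*

$$bT\ge\sum_mp_m\left(e_m\,\mathbb E_mK+r_m\bar K_m\right).\tag{1}$$

**Proof.** With the others complying, a type-$m$ client under contract $m$ faces a finite-horizon decision problem with two actions per round. Define the *regret* of a decision at a view as the resulting loss in optimal continuation value. It is nonnegative. The utility of any rule is the optimal utility minus the expected sum of its regrets.

By IC, all regrets vanish almost surely under $\sigma_m$. The law of play under a covered rule is absolutely continuous with respect to that under $\sigma_m$. Hence every covered rule also gives type $m$ the utility $U_m$.

A client of type $m-1$ can sign contract $m$ and follow a covered rule with expected count $\bar K_m$. It receives the same reward as type $m$ would, and saves $(e_m-e_{m-1})\bar K_m/T$ in cost. This proves the first claim.

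Together with $U_M\ge0$, it gives $TU_m\ge\sum_{n>m}(e_n-e_{n-1})\bar K_n$. Averaging over $m$ gives $T\sum_mp_mU_m\ge\sum_mp_mr_m\bar K_m$. Since $\alpha\mathbb E_mR=U_m+e_m\mathbb E_mK/T$, BF implies (1). □

All our constructions use a single price list.

**Proposition 2.** *Fix integers $T=k_1\ge k_2\ge\dots\ge k_{M+1}=0$. Under every contract, pay $e_m/(\alpha T)$ for the $k$-th update whenever $k_{m+1}<k\le k_m$. If each $\sigma_m$ always ends with $K\in[k_{m+1},k_m]$, then IC and IR hold, and*

$$\alpha T\sum_mp_m\mathbb E_mR=\sum_mp_m\left(e_m\,\mathbb E_mK+r_mk_m\right).\tag{2}$$

**Proof.** Type $m$ gains on the first $k_{m+1}$ updates, breaks even up to update $k_m$, and loses afterwards. Every count in its window is therefore optimal. The resulting utility satisfies

$$TU_m=\sum_{n>m}(e_n-e_m)(k_n-k_{n+1})=\sum_{n>m}(e_n-e_{n-1})k_n\ge0.$$

Averaging over $m$ gives (2). □

### 4.1 Optimal Contract Design with No Blind Round

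**Theorem 2.** *An enforceable scheme with tolerance $0$ exists if and only if $b>(1-p_M)e_M$. In every such scheme, each type $m<M$ participates in all rounds and receives an expected reward of at least $e_M/\alpha$. When such a scheme exists,*

$$V_T(0)=1-p_M+\frac{p_M}{u},\qquad u=\min\left\{1,\ \frac{b-(1-p_M)e_M}{p_Me_M}\right\},$$

*and paying $e_M/(\alpha T)$ for every update is optimal.*

**Proof.** With no blind round, the rule "participate whenever $\pi_t>0$" is covered and almost surely participates $T$ times. So $\bar K_m=T$, and Proposition 1 gives

$$U_m\ge U_{m+1}+(e_{m+1}-e_m).$$

Type $m+1$ can imitate type $m$, so

$$U_{m+1}\ge U_m-(e_{m+1}-e_m)\,\mathbb E_mK/T.$$

Together these force $\mathbb E_mK=T$ for $m<M$. Consequently $\alpha\mathbb E_mR=U_m+e_m\ge e_M$.

Let $\bar u=\mathbb E_MK/T>0$. By IR and BF, $b\ge(1-p_M)e_M+p_Me_M\bar u$. This gives the budget condition and $\bar u\le u$. Jensen's inequality gives $V\ge1-p_M+p_M/\bar u$.

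Conversely, apply Proposition 2 with $k_2=\dots=k_M=T$. Let type $M$ flip a coin with probability $u$, and let all other types always participate. □

Full participation costs $b=e_M$. In particular, whatever the budget and reward rule, no menu of independent coins with positive levels is enforceable if $q_m<1$ for some $m<M$.

### 4.2 Optimal Contract Design with Fixed Coins

The smallest change to ENTIRE keeps its coins and overrides them rarely. A *fixed-coin scheme with tolerance $\gamma$* has levels $u_m\in(0,1]$ such that $\mathbb E_m\#\{t:\pi_t\ne u_m\}\le\gamma$. The counted rounds are those in which the fixed weight $1/u_m$ is wrong.

For $0<u\le1$, define

$$f_m(u)=\frac1u+\frac{u}{q_m^2}-\frac2{q_m}=\frac{(u-q_m)^2}{u\,q_m^2},$$

and set $f_m(0)=0$.

**Theorem 3.** *Under Assumption 3, let $\ln T\le\ln(1/\gamma)\le\sqrt T$ and put $\delta=\sqrt{\ln(1/\gamma)/T}$. The infimum of $\sum_mp_m/u_m$ over enforceable fixed-coin schemes with tolerance $\gamma$ is $V^*+\Theta(\delta)$.*

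**Proof.** *Upper bound.* Use Proposition 2 with $u_m=q_m-3\delta$ and, for $m\ge2$, $k_m=\lceil(u_m+2\delta)T\rceil$. A client flips its coin unless one decision is needed to finish inside its window.

By Hoeffding's inequality, such an override occurs with probability at most $2\exp(-8\delta^2T)=2\gamma^8$. The expected number of overridden rounds is therefore at most $2T\gamma^8\le\gamma$. We have $\mathbb E_mK\le q_mT$ for all $m$ and $k_m\le q_mT$ for $m\ge2$, so (2) gives BF. The objective is $V^*+O(\delta)$.

*Lower bound.* We have $\bar K_m\ge\mathbb E_mK\ge u_mT-\gamma$. Multiplying (1) by $\mu/T$ and using $\mu\phi_m=q_m^{-2}$ gives

$$\sum_m\frac{p_m}{u_m}-V^*\ge\sum_mp_m\Big[f_m(u_m)+\mu r_m\Big(\frac{\bar K_m}T-u_m\Big)\Big]-O(1/T).$$

Each bracket is at least $-O(1/T)$. We show that the bracket for type $M$ is $\Omega(\delta)$. Write $u=u_M$. If $u\notin[q_M/2,(1+q_M)/2]$, then $f_M(u)$ is at least a positive constant, and we are done.

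Otherwise, put $\delta'=\delta\sqrt{u(1-u)}$. Consider the rule that uses probability $u+\delta'$ whenever $\pi_t=u$ and follows $\sigma_M$ elsewhere. It is covered. Its likelihood ratio with respect to $\sigma_M$ has second moment at most $(1+\delta^2)^T\le1/\gamma$.

The number $Z$ of rounds with $\pi_t\ne u$ satisfies $\mathbb E_MZ^2\le T\gamma$. By Cauchy–Schwarz, its mean under the new rule is at most $\sqrt T$. Hence $\bar K_M\ge(u+\delta')(T-\sqrt T)$, and

$$\bar K_M/T-u\ge\delta'-T^{-1/2}=\Omega(\delta).\qquad\square$$

### 4.3 Optimal Contract Design with History-Dependent Coins

Put $a_m=1/\sqrt{\mu e_m}$. Then $q_m<a_m<1$ for $m\ge2$, because $\mu e_m>\mu e_1=q_1^{-2}>1$. Differentiation shows that $a_m$ minimizes $f_m(u)+\mu r_m(1-u)$ over $0<u\le1$. The minimum is

$$\kappa_m=\left(\frac1{q_m}-1\right)^2-\left(\frac1{a_m}-1\right)^2>0 .$$

**Theorem 4.** *Under Assumption 3, let $J=\log_2\ln(1/\gamma)$ satisfy $1\le J\le\sqrt T$. Then*

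$$V_T(\gamma)=V^*+\frac{A_1\ln T+A_2J+O\big(\ln(J+\ln T)\big)}{T},$$

*where*

$$A_1=\sum_{m\ge2}p_m\frac{1-q_m}{q_m^2},\qquad A_2=\sum_{m\ge2}p_m\kappa_m .$$

*The upper bound is attained by a price list, with rules that depend only on the client's own record.*

The first term is the cost of steering the count toward its cap. The second is the cost of keeping about $J$ updates in reserve. A history of probability $P$ can be kept unbiased at bounded expected variance by participating with probability about $P$. Each reserved update therefore squares the probability of running out, which explains the double logarithm.

**Proof.** Define the *excess* of type $m$ by

$$X_m=\mathbb E_m\sum_tf_m(\pi_t)+\mu r_m\left(\bar K_m-\mathbb E_mK\right)\ge0 .$$

Multiply (1) by $\mu$ and add $TV$ to both sides. Using $\mu\phi_m=q_m^{-2}$ and $\mu b=V^*$, we obtain

$$T(V-V^*)\ge\sum_mp_m\left(X_m-\frac{2z_m}{q_m}\right).\tag{3}$$

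By (2), equality holds for a price list that spends the whole budget, provided $\bar K_m$ is replaced by $k_m$ in $X_m$.

**Lower bound.** Fix $m\ge2$, drop the index, and put $H=\mu r_m>0$. Since $X_1\ge0$ and $\gamma<1$, by (3) it suffices to prove

$$X\ge\frac{1-q}{q^2}\ln T+\kappa J-O(\ln\ln T).\tag{4}$$

We may assume $X\le T$. Then, for every $t$,

$$\mathbb E\big[\mathbf 1\{\pi_t>0\}/\pi_t\big]\le\mathbb Ef(\pi_t)+2/q\le2T .\tag{5}$$

*Step 1: The ceiling as a process.* Let $Y_t$ be the largest expected count in rounds $t,\dots,T$ that a covered rule can achieve from the view $\mathcal H_t$. Thus $Y_{T+1}=0$ and $\mathbb EY_1=\bar K$. For each decision $x$ of positive probability,

$$d_t^x:=Y_t-x-\mathbb E[Y_{t+1}\mid\mathcal H_t,x_t=x]\ge0 .$$

Put $\omega_t=\pi_td_t^1+(1-\pi_t)d_t^0$ and $v_t=\pi_t(1-\pi_t)$, omitting terms of probability zero. Write $\mathbb E_t$ for expectation given $\mathcal H_t$. Then

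$$Y_t=\pi_t+\omega_t+\mathbb E_tY_{t+1},\qquad \mathbb E_t\big[(x_t-\pi_t)Y_{t+1}\big]\le-v_t+\omega_t .\tag{6}$$

The inequality holds because its left side equals $v_t(-1-d_t^1+d_t^0)$ if $0<\pi_t<1$, and zero otherwise. Summing the identity in (6) gives

$$X=\sum_t\mathbb E\big[f(\pi_t)+H\omega_t\big].$$

*Step 2: The last rounds.* Let $\psi_t$ be the probability, given $\mathcal H_t$, that the rule "participate whenever the prescribed probability is positive" meets a blind round among $t,\dots,T$. Set $\psi_{T+1}=0$. If $\pi_t>0$, then $\psi_t=\mathbb E_t[x_t\psi_{t+1}/\pi_t]$. Cauchy–Schwarz, (5) and $\psi_{t+1}^2\le\psi_{t+1}$ give

$$\mathbb E\psi_t\le\gamma+\sqrt{2T\,\mathbb E\psi_{t+1}} .$$

By induction, $\mathbb E\psi_{T+1-s}\le8T\gamma^{2^{-s}}$. Choose

$$j=\max\{0,\lfloor J-\log_2\ln(8T^2)\rfloor\},\qquad n=T-j .$$

Then $\mathbb E\psi_{n+1}\le1/T$. Since $j(1-\psi_{n+1})\le Y_{n+1}\le j$, it follows that

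$$\mathbb E\,|Y_{n+1}-j|\le1 .\tag{7}$$

By (6) and (7), $\sum_{t>n}\mathbb E\omega_t\ge\sum_{t>n}\mathbb E(1-\pi_t)-1$. The definition of $\kappa$ now gives

$$\sum_{t>n}\mathbb E\big[f(\pi_t)+H\omega_t\big]\ge\kappa(j-\gamma)-H\ge\kappa J-O(\ln\ln T).\tag{8}$$

*Step 3: The first $n$ rounds.* Let $X'=\sum_{t\le n}\mathbb E[f(\pi_t)+H\omega_t]$. Put $\epsilon=1/\ln T$ and $n_0=1+\lceil4q^{-6}\epsilon^{-3}\rceil$. Define a martingale by $\lambda_1=0$ and $\lambda_{t+1}=\lambda_t+c_t(x_t-\pi_t)$, where

$$c_t=\frac{2(1-\epsilon)}{q^3(n-t)}\,I_t,\qquad I_t=\mathbf 1\{|\lambda_t|\le\epsilon/2\},$$

for $t\le n-n_0$, and $c_t=0$ afterwards. Then $c_t\le\epsilon/2$, so $|\lambda_t|\le\epsilon$ always. Also $\mathbb E\lambda_t^2\le q^{-6}/(n_0-1)\le\epsilon^3/4$, so $\Pr(I_t=0)\le\epsilon$.

Let $D_t=Y_t-j-q(n+1-t)$. By (6),

$$\mathbb E_t[\lambda_{t+1}D_{t+1}]\le\lambda_tD_t-\lambda_t(\pi_t-q)+2\epsilon\,\omega_t-c_tv_t .$$

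Sum over $t\le n$. Using (7) and $2\epsilon\le H$, we get

$$\sum_{t\le n}\mathbb E[c_tv_t]\le\sum_{t\le n}\mathbb E\big[-\lambda_t(\pi_t-q)+H\omega_t\big]+1 .\tag{9}$$

For $u>0$ and $|\lambda|\le\epsilon$, the arithmetic–geometric mean inequality gives

$$f(u)+\lambda(u-q)\ge-\frac1q\left(\sqrt{1+q^2\lambda}-1\right)^2\ge-\frac{q^3\lambda^2}{4(1-\epsilon)} .$$

Blind rounds contribute at most $\gamma\le1$ to the sum of $-\lambda_t(\pi_t-q)$ in (9). By orthogonality of martingale increments and the choice of $c_t$,

$$\frac{q^3}{4(1-\epsilon)}\sum_{t\le n}\mathbb E\lambda_t^2=\frac{q^3}{4(1-\epsilon)}\sum_{t\le n}(n-t)\,\mathbb E[c_t^2v_t]=\frac12\sum_{t\le n}\mathbb E[c_tv_t].$$

Substituting into (9) yields

$$X'\ge\frac{1-\epsilon}{q^3}\sum_{t\le n-n_0}\frac{\mathbb E[I_tv_t]}{n-t}-2 .$$

Now $v_t\ge q(1-q)-|\pi_t-q|$. Since $(u-q)^2\le f(u)$ for $u>0$, we also have $|\pi_t-q|\le\epsilon+f(\pi_t)/\epsilon+\mathbf 1\{\pi_t=0\}$. Therefore

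$$X'\ge\frac{1-\epsilon}{q^3}\big(q(1-q)-2\epsilon\big)\ln\frac n{n_0}-\frac{X'/\epsilon+\gamma}{q^3n_0}-2 .$$

Here $1/(q^3n_0\epsilon)\le\epsilon^2$ and $\ln(n/n_0)=\ln T-O(\ln\ln T)$. Hence $X'\ge\frac{1-q}{q^2}\ln T-O(\ln\ln T)$. Adding (8) proves (4).

**Upper bound.** Now put $j=\lceil J\rceil$, $n=T-j$ and $y=\lceil C\ln(j+1)\rceil$, where $C$ is a large constant. Each type $m\ge2$ follows Algorithm 2, with $q=q_m$ and $a=a_m$.

**Algorithm 2: Participation rule with an urn and a reserve**

1. Fill an urn with $n+y$ balls, of which $k=\lfloor q(n+y)\rfloor$ are red.
2. In each round $t\le n$, draw a ball without replacement and participate if it is red. Thus $\pi_t$ is the current fraction of red balls.
3. If the urn contains a red ball at the start of round $n$, use $\pi_t=a$ in the last $j$ rounds.
4. Otherwise, switch to the *reserve* in the first round that starts with no red ball. Let $s$ be the number of rounds left, including that one. After $l$ participations in the reserve, use $\pi_t=\exp(-2^l)/s$ if $l<j$, and $\pi_t=0$ if $l=j$.

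The count always lies in $[k-y,k+j]$. Set $k_m=k+j$. Because $q_1>\dots>q_M$ and $j,y=o(T)$, these counts lie in the windows of Proposition 2.

*Step 4: The reserve.* A switch with $\nu>y$ balls left has probability at most $(1-q/2)^\nu$, and then $s\le j+\nu$. For large $C$,

$$\mathbb E\big[js^2\,\mathbf 1\{\text{switch}\}\big]\le j\sum_{\nu>y}(j+\nu)^2(1-q/2)^\nu\le\frac13 .\tag{10}$$

Once reached, level $i$ of the reserve is left with probability at most $\exp(-2^i)$. Given the switch, level $l$ is therefore reached with probability at most $\exp(1-2^l)$. By (10), the expected number of blind rounds is at most $\frac13\exp(1-2^j)\le\gamma$.

Since $f(u)\le1/(q^2u)$, each level $l<j$ contributes at most

$$\exp(1-2^l)\cdot s\cdot q^{-2}s\exp(2^l)\le3q^{-2}s^2$$

to the conditional mean of $\sum_tf(\pi_t)$. By (10), the whole reserve contributes $O(1)$.

*Step 5: The urn.* With $\nu$ balls left, the red fraction $\rho$ is that of a uniformly random $\nu$-subset of the urn. Its mean is $\hat q=q+O(1/T)$, and its variance is at most $\hat q(1-\hat q)/\nu$. We use

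$$f(\rho)\le\frac{(\rho-q)^2}{q^3}+\frac{2|\rho-q|^3}{q^4}\quad\text{if }\rho\ge q/2,\qquad f(\rho)\le\nu\quad\text{otherwise}.$$

Hoeffding's inequality gives $\mathbb Ef(\rho)\le\frac{1-q}{q^2\nu}+O(\nu^{-3/2})$. Summing over $\nu$, the urn contributes at most $\frac{1-q}{q^2}\ln T+O(1)$.

The rounds played with probability $a$ contribute at most $jf(a)$. By (10), $k_m-\mathbb EK\le(1-a)j+y+1$. With $k_m$ in place of $\bar K_m$, we conclude that

$$X_m\le\frac{1-q_m}{q_m^2}\ln T+\kappa_mJ+O(\ln(J+1)).$$

*Step 6: The budget.* Type 1 flips a coin with probability $u$, except that it participates whenever an absence would prevent it from reaching $k_2$ updates. It is never blind. For $u$ near $q_1$, the exception has exponentially small probability. Thus $\mathbb E_1K=uT+O(1)$, and this expectation is continuous in $u$.

For $m\ge2$, both $k_m$ and $\mathbb E_mK$ equal $q_mT+O(j)$. By (2) and the intermediate value theorem, some $u=q_1+O(j/T)$ spends exactly the budget. For this $u$,

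$$X_1\le Tf_1(u)+O(1)=O(j^2/T)+O(1)=O(1).$$

The scheme is enforceable by Proposition 2, and equality in (3) completes the proof. □

### 4.4 Strict Incentives under Fluctuating Costs

In the schemes above, a client is willing to randomize but has no strict reason to do so. Arbitrarily small fluctuations in its costs can supply one.

Suppose round $t$ costs $(e_m+\xi_t)/T$. The shocks are independent across clients and rounds and have mean zero. They share a known continuous distribution function $\Phi$, which increases strictly on its support $[-\bar\xi,\bar\xi]$. The client privately sees $\xi_t$ just before deciding. Now $\pi_t$ denotes the probability of participation given the view, which excludes the shocks.

**Proposition 3.** *(a) Each price-list scheme constructed above can be made enforceable in this model, with the same $\pi_t$ and no greater expected payment. Under its own contract, a client then has an almost surely unique best response.*

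*(b) Every enforceable scheme with no blind round still has $U_m\ge e_M-e_m-2\bar\xi$.*

**Proof.** (a) Let $\theta_t=\Phi^{-1}(\pi_t)\in[-\bar\xi,\bar\xi]$, defining $\pi_t$ arbitrarily after impossible records. In round $t$, add the possibly negative bonus

$$\frac{x_t\theta_t-\mathbb E_\xi(\theta_t-\xi)_+}{\alpha T}.$$

Under any contract and rule, bonuses and shocks together add

$$\frac1T\sum_t\mathbb E\big[x_t(\theta_t-\xi_t)-(\theta_t-\xi_t)_+\big]\le0$$

to the client's utility. Equality holds exactly when $x_t=\mathbf 1\{\xi_t<\theta_t\}$ almost surely for all $t$.

This threshold rule participates with probability $\pi_t$. Under the client's own contract it therefore also maximizes the price-list part of the utility. Its expected bonus in each round is proportional to $\mathbb E[\xi\mathbf 1\{\xi<\theta_t\}]\le0$.

(b) At almost every view, participation is optimal for type $M$ for some value of the shock. Its regret is thus at most $2\bar\xi/T$ for every value. Always participating under contract $M$ gives type $M$ at least $U_M-2\bar\xi$. It gives type $m$ an additional $e_M-e_m$, and IC and IR finish the proof. □

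## 5 Numerical Illustration

We evaluate the formulas at the scale used in [1]. No training experiments are reported. Take $N=100$, $\alpha=1$, and ten equally likely types spaced evenly over $[10,30]$. The virtual costs are then evenly spaced over $[10,50]$, and full participation costs $B=3000$.

At $B=1000$, Assumption 3 holds. ENTIRE's levels run from $0.59$ down to $0.26$, with $V^*\approx2.85$. The constants of Theorem 4 are $A_1\approx5.58$ and $A_2\approx1.86$.

**Table 1:** The cost of enforcement at $B=1000$

| Requirement | Optimal objective |
|---|---|
| Levels assumed contractible [1] | $2.85$ |
| Enforceable, no blind round | Infeasible unless $B>2700$ |
| Enforceable, fixed coins, tolerance $\gamma$ | $2.85+\Theta(\sqrt{\ln(1/\gamma)/T})$ |
| Enforceable, any coins, tolerance $\gamma$ | $2.85+(5.58\ln T+1.86J)/T$, to leading order |

For $T=10^4$ and $\gamma=10^{-9}$, the two leading correction terms total about $0.2\%$ of $V^*$. This figure omits the remainder in Theorem 4.

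## 6 Conclusion

We studied whether a server can buy a participation probability that it cannot observe. With client-side coins and linear costs, exact conditional unbiasedness forces full participation from every type but the most expensive. Under Assumption 3, a small tolerance recovers ENTIRE's objective as $T$ grows, and we determined the optimal loss with its leading constants.

Two limits remain. Our optimality results concern $V$, which controls variance only in expectation, and the reserve uses very large weights on very rare histories. The results with positive tolerance also leave out pooled types and budgets at which some level equals one. Both would be natural next steps.
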